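# Minimax estimation of the partial area under the receiver operating characteristic curve from yes–no trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the full, partial and weighted areas under the receiver operating characteristic curve when each of $n$ subjects is compared with one chosen threshold and only the binary outcome is recorded. The scores have densities on $[0,1]$ that are bounded above and away from zero. The weight is nonnegative, nonzero and of bounded variation. Summing local estimates along a grid gives a mean squared error of order $n^{-4/5}$, which is minimax for deterministic or independently drawn thresholds. Over all sequential designs, the minimax order is exactly $(\log n)/n$. Thus no design estimates even the full area uniformly at the root-$n$ rate. If the densities have modulus of continuity $(\log(e/\delta))^{-\gamma}$ with $0\le\gamma\le1$, the order is $\max\{1,(\log n)^{1-2\gamma}\}/n$, so the root-$n$ rate is attainable exactly when $\gamma\ge1/2$. For $\gamma>1/2$ we also obtain a feasible central limit theorem.

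**Keywords:** receiver operating characteristic curve; ordinal dominance curve; partial area; local estimation; current status data; sequential design; minimax rate

## 1 Introduction

This paper is about recovering an area under the receiver operating characteristic (ROC) curve, or under the ordinal dominance curve (ODC), from local measurements. For independent scores $X$ and $Y$ with cumulative distribution functions (cdfs) $F$ and $G$, the curves are

$$ROC(v)=1-G(F^{-1}(1-v)),\qquad ODC(v)=F(G^{-1}(v)),\qquad 0\le v\le1.$$

The target is

$$\theta=\int_0^1ROC(v)h(v)\,dv. \tag{1}$$

The weight $h=1$ gives $\mathbb P(X<Y)$, the indicator of an interval gives a partial area, and other weights give the weighted area of [Li and Fine, 2010]. The data are $n$ yes–no trials. In each trial, the experimenter picks a population and a threshold, and learns only on which side of the threshold the score of a new subject falls.

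Such data arise when a score cannot be read directly. In signal detection, the yes–no procedure traces the ROC curve with a separate block of trials for each criterion (see [Green and Swets, 1966]). The same structure appears in qualitative assays with an adjustable cutoff, in dose–response studies, and in destructive tests where each unit receives one load.

For fully observed scores, root-$n$ inference on areas is well established; see [Bamber, 1975], [Wieand et al., 1989] and [Yang et al., 2017]. [Li and Potiron, n.d.] propose to estimate the curve by smoothing at the points of a grid and to add up these local estimates, and they state root-$n$ limit theorems for the sum. All their local estimates reuse the same scores. We ask whether aggregation still gives the root-$n$ rate when every operating point needs its own subjects. Their paper suggests this question, but none of its results is used below.

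Yes–no trials are current status data with chosen inspection times. For a single cdf, smooth functionals are root-$n$ estimable from such data (see [Groeneboom and Wellner, 1992]), and [Jewell et al., 2006] find the optimal distribution of thresholds. [Pastukhova and Khasminskii, 1989] consider the choice of design for nonlinear functionals of a regression function. The area is harder, because it pairs one unknown cdf with the derivative of another. Without a choice of design, quadratic functionals of derivatives have slower polynomial rates at low smoothness ([Bickel and Ritov, 1988], [Donoho and Nussbaum, 1990]).

More recent work uses threshold queries to estimate a cdf ([Okoroafor et al., 2023]) or a calibration error ([Plaud et al., 2026]). [Xu and Tan, 2026] bound the area from binned scores. [Gopalan et al., 2025] study the communication needed to compute it when each of two parties knows one distribution. We know of no earlier determination of the minimax rate for an ROC area from yes–no trials.

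We assume that the densities on $[0,1]$ are bounded above and away from zero, and that $h\ge0$ is nonzero and of bounded variation. Theorem 1 shows that the minimax mean squared error is of order $n^{-4/5}$ for deterministic or independently drawn thresholds. Theorem 2, the main result, shows that it is of order $(\log n)/n$ over all sequential designs. It also finds the logarithmic modulus of continuity at which the root-$n$ rate returns. Theorem 3 gives a feasible central limit theorem (CLT) above that boundary.

The proofs rest on a decomposition of the area over about $\log n$ scales. For the lower bound, we hide small oscillations at random places on all these scales, and show that a trial is effectively informative about only one scale. For the upper bound, we use multilevel Monte Carlo in the spirit of [Giles, 2008]. The main new ingredient is a search which zooms in on rough places and serves many scales at the cost of one.

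## 2 Setting

This section describes the experiment and rewrites the target.

The scores take values in $[0,1]$ and have densities $f$ and $g$. Given the past, an $X$-trial at threshold $t$ returns a Bernoulli variable with mean $F(t)$, and a $Y$-trial returns one with mean $G(t)$. We consider two classes of designs with at most $n$ trials.

- In a *sequential design*, the population and threshold of each trial may depend on all earlier responses and on auxiliary randomness.
- In an *independent design*, the pairs (population, threshold) are drawn in advance and independently, from arbitrary laws. This includes every deterministic design and ordinary current status sampling.

Let $w$ be the right-continuous version of $p\mapsto h(1-p)$, and put $W(p)=\int_0^pw$. By Fubini's theorem,

$$\theta=\theta(F,G)=\int_0^1W(F)\,dG. \tag{2}$$

Similarly, $\int_0^1ODC(v)w(v)\,dv=W(1)-\theta(G,F)$. Every result below therefore applies to the ODC after exchanging the populations.

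## 3 Estimation

We define a local estimator on a grid and then a sequential estimator. The latter depends on constants $L>1$ and $\gamma\in[0,1]$, whose role is given in Condition 2.

Given $M$, perform $\lfloor n/(2M)\rfloor$ trials on each population at each point $k/M$, $0<k<M$. Let $\widehat F_k$ and $\widehat G_k$ be the observed frequencies, set to $0$ at $k=0$ and to $1$ at $k=M$. The local estimator is

$$\widehat\theta_{loc}=\sum_{k=0}^{M-1}W(\widehat F_k)(\widehat G_{k+1}-\widehat G_k),\qquad M=\lceil n^{2/5}\rceil. \tag{3}$$

**Pilot.** For the sequential estimator, put $n_0=\lfloor n\min\{1,(\log n)^{1/2-\gamma}\}/3\rfloor$. Compute the frequencies above with $n_0$ in place of $n$ and with $M=\lceil n_0^{2/7}\rceil$. Among the cdfs on $[0,1]$ that are linear between grid points with slopes in $[1/L,L]$, let $\widetilde F$ minimize $\max_k|\widetilde F(k/M)-\widehat F_k|$. Define $\widetilde G$ in the same way. Put

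$$b=w(\widetilde F),\qquad H=F-\widetilde F,\qquad K(t)=\int_0^tb\,d(G-\widetilde G),$$

and extend $H$ and $K$ continuously to $\mathbb R$ by constants. Up to a small remainder, $\theta$ equals $\theta(\widetilde F,\widetilde G)+\Psi+\Theta$, where

$$\Psi=\int bH\,d\widetilde G-\int b\,(G-\widetilde G)\,d\widetilde F,\qquad \Theta=\int H\,dK.$$

**Linear term.** Define two measures and their squared total mass by

$$d\Gamma_X=b\sqrt{\widetilde F(1-\widetilde F)}\,d\widetilde G,\qquad d\Gamma_Y=b\sqrt{\widetilde G(1-\widetilde G)}\,d\widetilde F,\qquad \widehat V=(\Gamma_X[0,1]+\Gamma_Y[0,1])^2.$$

Perform $n-2n_0$ trials, drawing the population and the threshold $T$ independently across trials from $(\Gamma_X,\Gamma_Y)/\widehat V^{1/2}$. With $A$ the response, record

$$\widehat V^{1/2}\frac{A-\widetilde F(T)}{\sqrt{\widetilde F(T)(1-\widetilde F(T))}}\quad\text{or}\quad-\widehat V^{1/2}\frac{A-\widetilde G(T)}{\sqrt{\widetilde G(T)(1-\widetilde G(T))}} \tag{4}$$

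for an $X$-trial or a $Y$-trial respectively. Let $\widehat\Psi$ be the average.

**Looks and scales.** It remains to estimate $\Theta$. One trial gives a bounded unbiased estimate of $H(t)$. Integration by parts gives $K(t)=\int(G-\widetilde G)\,d\mu_t$ for a known signed measure $\mu_t$ of uniformly bounded total variation. Hence one trial, with a threshold drawn proportionally to $|\mu_t|$, gives such an estimate of $K(t)$. We call these estimates *looks*. To *measure* a value is to average fresh looks.

For a nominal budget $n'$, put

$$J=\lceil\log_2n'\rceil,\quad j_0=\lfloor J/8\rfloor,\quad B=\lceil(\gamma+\tfrac12)\log_2J\rceil,\quad\delta_j=2^{-j},\quad\mathcal T=[-\tfrac12,\tfrac32].$$

Write $K_{j,i}(t)=K(t+i\delta_j)-K(t-i\delta_j)$ and define

$$\Theta_j=\int H\,\frac{8K_{j,1}-K_{j,2}}{12\delta_j}\,dt,$$

$$u_j(t)=H(t+\delta_j)-2H(t)+H(t-\delta_j),\qquad v_j=\frac{K_{j,3}+2K_{j,2}-7K_{j,1}}{24}.$$

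Lemma 6 shows that $\Theta$ is close to

$$\Theta_J=\Theta_{j_0}+\sum_{j=j_0+1}^J\delta_j^{-1}\int_{\mathcal T}u_jv_j\,dt. \tag{5}$$

Let $\widehat\Theta_{j_0}$ be the Monte Carlo estimate of $\Theta_{j_0}$ from $\lceil\sqrt{n'}\rceil$ uniform points of $\mathcal T$, with each function value measured by $\lceil\sqrt{n'}\rceil$ looks. The pairs $(j,t)$ in the sum are sampled by the following search.

**Search.** A search has a *stage* $k$, with $j_0<k\le J+B$, and a *label* $\beta\in\{1,\dots,12\}$. It examines $Z=H$ if $\beta\le6$, and $Z=K$ otherwise.

Draw $\zeta$ uniformly on $[0,1]$, and $x_0$ uniformly on $\Omega=[\zeta-2,\zeta+2)$. An *$s$-cell* is an interval $\zeta+d_s[i,i+1)$ with $i\in\mathbb Z$ and $d_s=2^{B-k-4s}$. Measure $Z$ with $4^k$ looks at each end of the $0$-cell of $x_0$. Let $\widehat c$ be the resulting difference quotient, and put $\bar Z(x)=Z(x)-\widehat cx$.

For $0\le s<\lfloor B/4\rfloor$, step $s$ has tolerance $\eta_s=2^{-k-s}$ and proceeds as follows.

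1. Draw $y$ and $z_0,\dots,z_m$, with $m=2^{s+3}$, independently and uniformly in the $s$-cell of $x_s$.
2. Measure $\bar Z$ at these points and at $x_s$, each with $C_1(s+1)4^{k+s}$ looks. By Hoeffding's inequality, $C_1$ can be chosen so that each error exceeds $\eta_s/4$ with probability at most $\pi_s=2^{-6s-4}$.
3. Call a point *discordant* if its measurement differs from that of $z_0$ by more than $\eta_s$. If $x_s$ or some $z_i$ is discordant, *stay*: set $x_{s+1}=x_s$. Otherwise, if $y$ is discordant, *move*: set $x_{s+1}=y$. Otherwise stop.

**Routes.** For $j\le k\le j+B$, put $\ell=j+B-k$ and $s=\lfloor\ell/4\rfloor$. A search of stage $k$ *finds* $(j,t)$ if $x_s$ is defined and equals $t+i\delta_j$ for an integer $|i|\le3$. The *route* is $\rho=(k,\beta,i,\sigma)$, where $\sigma\in\{\text{stay},\text{move}\}^s$ lists the first $s$ decisions. Order the routes to $(j,t)$ lexicographically.

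To *replay* a route, draw a new $\zeta$, set $x_s=t+i\delta_j$, and work backwards. For $s'<s$, set $x_{s'}=x_{s'+1}$ if $\sigma$ stays at step $s'$, and draw $x_{s'}$ uniformly in the $s'$-cell of $x_{s'+1}$ if it moves. Then run $s$ steps of a fresh search from $x_0$, using $y=x_{s'+1}$ at the steps where $\sigma$ moves. The replay *succeeds* if its decisions are $\sigma$.

**Probes.** A *probe* runs one search. For each pair $(j,t)$ found with $j_0<j\le J$ and $t\in\mathcal T$, it independently replays all routes to $(j,t)$ that precede the actual route. If they all fail, it records $\delta_j^{-1}\widehat u_j(t)\widehat v_j(t)$, with each function value measured by $4^k2^\ell$ looks. Its output $U$ is the sum of its records. Crediting only the first route adapts the counting device of [Karp et al., 1989].

For each $(k,\beta)$, run an independent Poisson number of probes with mean $4^{-k}n'/J$. Set

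$$\widehat\Theta(n')=\widehat\Theta_{j_0}+\sum_{k,\beta}\frac{4^{k+1}J}{n'}\sum_{\text{probes}}U. \tag{6}$$

**Budget.** For $i=1,\dots,\lceil\frac12\log_2n_0\rceil$, compute (6) afresh with $n'=\lfloor c_*2^{-i}n_0\rfloor$, abandoning the attempt if it needs more than $2^{-i}n_0$ trials. Here $c_*>0$ is a small constant. Let $\widehat\Theta$ be the first completed value, or $0$ if there is none. The sequential estimator is

$$\widehat\theta=\theta(\widetilde F,\widetilde G)+\widehat\Psi+\widehat\Theta,\quad\text{truncated to }[0,W(1)]. \tag{7}$$

It never uses more than $n$ trials.

## 4 Theory

We need one condition on the weight and one on the distributions.

**Condition 1.** The weight $h$ is known, nonnegative, of bounded variation, and not almost everywhere zero.

**Condition 2.** For all distinct $s,t\in[0,1]$:

(a) The values $f(t)$ and $g(t)$ lie in $[1/L,L]$.

(b) Both $|f(s)-f(t)|$ and $|g(s)-g(t)|$ are at most $L(\log(e/|s-t|))^{-\gamma}$.

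Fix $L>1$ and $\gamma\in[0,1]$, and let $\mathcal P_\gamma$ be the class of pairs $(F,G)$ satisfying Condition 2. When $\gamma=0$, part (b) follows from part (a), so no continuity is assumed. Define

$$R_n^{seq}=\inf\sup_{(F,G)\in\mathcal P_\gamma}\mathbb E(\check\theta-\theta)^2,$$

where the infimum is over all sequential designs and estimators $\check\theta$. Define $R_n^{ind}$ in the same way for independent designs. Throughout, $c$ and $C$ are positive constants depending only on $L$, $\gamma$ and $h$, and $n$ exceeds a constant of the same kind.

The first theorem gives the accuracy of local estimation on a grid.

**Theorem 1.** *Under Condition 1,*

$$c\,n^{-4/5}(\log n)^{-4\gamma}\le R_n^{ind}\le C\,n^{-4/5}.$$

*The local estimator (3) attains the upper bound.*

This exponent is what the classical theory of quadratic functionals suggests for half a derivative of a Lipschitz function. The next theorem gives the exact order when every design is allowed.

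**Theorem 2.** *Under Condition 1,*

$$c\,\frac{\max\{1,(\log n)^{1-2\gamma}\}}n\le R_n^{seq}\le C\,\frac{\max\{1,(\log n)^{1-2\gamma}\}}n.$$

*The estimator (7) attains the upper bound. In particular, the order is $(\log n)/n$ when $\gamma=0$, and $nR_n^{seq}$ is bounded if and only if $\gamma\ge1/2$.*

The last theorem provides a feasible statistic. Define

$$V=\Big(\int w(F)\sqrt{F(1-F)}\,dG+\int w(F)\sqrt{G(1-G)}\,dF\Big)^2.$$

**Theorem 3.** *Suppose that Conditions 1 and 2 hold with $\gamma>1/2$. Then $\widehat V\xrightarrow{\mathbb P}V$ and*

$$\sqrt n\,\frac{\widehat\theta-\theta}{\sqrt{\widehat V}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*If $(F,G)$ also satisfies Condition 2 with a constant smaller than $L$, then for every uniform-norm neighborhood $\mathcal U$ of $(F,G)$,*

$$\liminf_{n\to\infty}\ \inf\ \sup_{\mathcal U\cap\mathcal P_\gamma}n\,\mathbb E(\check\theta-\theta)^2\ge V, \tag{8}$$

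*where the infimum is over all sequential designs and estimators.*

The variance $V$ is the two-sample form of the optimal-design variance in [Jewell et al., 2006]. The new point is that it is attained for a nonlinear area under only logarithmic continuity of the densities.

## 5 Discussion

The logarithm in Theorem 2 is not caused by binary responses alone. A forced-choice trial reveals the single bit $\mathbf 1\{X<Y\}$, and $n$ such trials estimate the full area with variance at most $1/(4n)$. The forced-choice and yes–no experiments identify the same number, but the ratio of their minimax risks over $\mathcal P_0$ is unbounded.

The estimator (7) is built to establish the rate. It uses $L$ and $\gamma$, and its constants are not tuned for moderate samples. We do not determine the exact rate for designs with dependent thresholds but no feedback. We also do not treat the subclass of concave ROC curves, to which the construction for the logarithmic lower bound does not belong.

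## 6 Conclusion

For densities bounded above and away from zero, aggregating yes–no measurements on a grid loses a power of $n$. Sequential design removes this loss except for a factor $\log n$ in mean squared error, and that factor is unavoidable. Within the classes $\mathcal P_\gamma$, the logarithmic loss disappears exactly at $\gamma=1/2$.

## References

[Bamber, 1975] Bamber, D. The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *Journal of Mathematical Psychology*, 12:387–415.

[Bickel and Ritov, 1988] Bickel, P. J. and Ritov, Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

[Burkholder, 1973] Burkholder, D. L. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42.

[Donoho and Nussbaum, 1990] Donoho, D. L. and Nussbaum, M. Minimax quadratic estimation of a quadratic functional. *Journal of Complexity*, 6:290–323.

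[Giles, 2008] Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617.

[Gill and Levit, 1995] Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

[Gopalan et al., 2025] Gopalan, P., Meka, R., Raghavendra, P., Singhal, M., and Wigderson, A. The communication complexity of distributed estimation. arXiv:2511.21015.

[Green and Swets, 1966] Green, D. M. and Swets, J. A. *Signal Detection Theory and Psychophysics*. Wiley.

[Groeneboom and Wellner, 1992] Groeneboom, P. and Wellner, J. A. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

[Jewell et al., 2006] Jewell, N. P., van der Laan, M. J., and Shiboski, S. Choice of monitoring mechanism for optimal nonparametric functional estimation for binary data. *International Journal of Biostatistics*, 2(1), Article 7.

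[Karp et al., 1989] Karp, R. M., Luby, M., and Madras, N. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10:429–448.

[Li and Fine, 2010] Li, J. and Fine, J. P. Weighted area under the receiver operating characteristic curve and its application to gene selection. *Journal of the Royal Statistical Society C*, 59:673–692.

[Li and Potiron, n.d.] Li, C. Y. and Potiron, Y. Nonparametric local estimation of the partial area under the receiver operating characteristic curve. Working paper.

[Okoroafor et al., 2023] Okoroafor, P., Gupta, V., Kleinberg, R., and Goh, E. Non-stochastic CDF estimation using threshold queries. arXiv:2301.05682.

[Pastukhova and Khasminskii, 1989] Pastukhova, Yu. I. and Khasminskii, R. Z. Estimation of nonlinear functionals from the regression function with the possibility of the regressor's design. *Problems of Control and Information Theory*, 18:65–77.

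[Plaud et al., 2026] Plaud, R., Saillenfest, A., Labeau, M., Bonald, T., and Waegeman, W. Evaluating and recalibrating probabilistic classifiers from one-bit threshold queries. arXiv:2609.05125.

[Tsybakov, 2009] Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer.

[Wieand et al., 1989] Wieand, S., Gail, M. H., James, B. R., and James, K. L. A family of nonparametric statistics for comparing diagnostic markers with paired or unpaired data. *Biometrika*, 76:585–592.

[Xu and Tan, 2026] Xu, H. and Tan, T. Sharp identification and finite-sample inference for AUC from binned data. arXiv:2611.41458.

[Yang et al., 2017] Yang, H., Lu, K., and Zhao, Y. A nonparametric approach for partial areas under ROC curves and ordinal dominance curves. *Statistica Sinica*, 27:357–371.

# Supplementary materials

## 7 Proofs

We begin with the construction behind the lower bounds. Fix smooth functions $\varphi,\psi$ with compact support in $(0,1)$ such that $|\varphi|,|\varphi'|,|\psi|,|\psi'|\le1$ and $\kappa=\int\varphi\psi'>0$. By Condition 1, $w$ is positive at some continuity point. Hence there are $w_0>0$ and a dyadic interval $I_0$, with closure in $(0,1)$, on which $|w-w_0|\le\kappa w_0/2$.

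A *block* is a dyadic interval $I=[a,a+|I|)\subset I_0$ with $n^{-2/5}/2\le|I|\le n^{-1/3}$. For small constants $c_0,c_1\in(0,1/2)$, put

$$\omega=c_0(\log n)^{-\gamma},\qquad\varphi_I(t)=\omega|I|\,\varphi\Big(\frac{t-a}{|I|}\Big),\qquad m_I=\Big\lfloor\frac{c_1}{(\omega|I|)^2}\Big\rfloor,$$

and define $\psi_I$ like $\varphi_I$. Let $N_I$ be the number of trials with threshold in $I$, and put $\chi_I=\min(1,N_I/m_I)$.

The first lemma limits how strongly a design can react to a change inside one block.

**Lemma 1.** *Consider two pairs of cdfs that agree outside a block $I$, map $I$ into $I_0$, and differ by at most $2\omega|I|$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the data under a sequential design. Let $\Lambda$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$, stopped after the $m_I$-th trial in $I$ or at the end of the experiment. If $c_1$ is small enough, then*

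$$\mathbb E\Lambda^4\le\tfrac12\mathbb E\chi_I^2\qquad\text{and}\qquad\mathbb E\chi_I^2\le6\,\mathbb E'\chi_I^2.$$

*Proof of Lemma 1.* Only trials in $I$ contribute to $\Lambda$, and there are $m_I\chi_I$ of them. Each increment is at most $C\omega|I|$ in absolute value and has conditional mean in $[0,C(\omega|I|)^2]$. Thus the compensator of $\Lambda$ and the quadratic variation of its martingale part are both at most $Cc_1\chi_I$.

The fourth moment of a martingale is at most a universal constant times the second moment of its quadratic variation ([Burkholder, 1973]). Hence $\mathbb E\Lambda^4\le Cc_1^2\mathbb E\chi_I^2$, which gives the first claim. Since $\chi_I$ is determined at the stopping time,

$$\mathbb E\chi_I^2\le\mathbb E[\chi_I^2;\Lambda\le1]+\mathbb P(\Lambda>1)\le e\,\mathbb E'\chi_I^2+\tfrac12\mathbb E\chi_I^2.\qquad\square$$

Let $\mathcal A$ be a random family of disjoint blocks, and let $r_I\in[0,1/2]$ be deterministic. Give each block a pair of signs $(\epsilon_I,\epsilon_I')$, independently across blocks and independently of $\mathcal A$. The pair is uniform under the first prior, and has probabilities $(1+r_I\epsilon\epsilon')/4$ under the second. Set

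$$F(t)=t+\sum_{I\in\mathcal A}\epsilon_I\varphi_I(t),\qquad G(t)=t+\sum_{I\in\mathcal A}\epsilon_I'\psi_I(t).$$

Write $\mathbb E_0$ and $\mathbb E_1$ for joint expectations under the two priors. Let $KL$ be the Kullback–Leibler divergence of the first law of the data from the second. Part (d) of the next lemma is the standard method of two fuzzy hypotheses (see [Tsybakov, 2009]).

**Lemma 2.** *Under Condition 1, and for $c_0$ small enough, the following hold for every sequential design.*

*(a) Every such pair $(F,G)$ belongs to $\mathcal P_\gamma$.*

*(b) We have $\theta=\int_0^1W+\sum_{I\in\mathcal A}\theta_I(\epsilon_I,\epsilon_I')$ with $|\theta_I|\le C\omega|I|^2$, and*

$$\Delta:=\mathbb E_1\theta-\mathbb E_0\theta\ge c\,\omega^2\sum_I\mathbb P(I\in\mathcal A)\,r_I|I|^2.$$

*(c) We have $KL\le2\sum_Ir_I^2\,\mathbb E_0[\mathbf 1\{I\in\mathcal A\}\chi_I^2]$.*

*(d) If $KL\le1/8$ and both prior variances of $\theta$ are at most $\Delta^2/128$, then every estimator has maximal risk at least $\Delta^2/64$.*

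*Proof of Lemma 2.* (a) The blocks are disjoint. Hence $|f-1|\le\omega$, and $f$ has Lipschitz constant at most $C\omega\sqrt n$. With $d=|s-t|$, we bound $|f(s)-f(t)|$ by $2\omega$ if $d\ge1/n$, and by $C\omega\sqrt d$ if $d<1/n$. This gives Condition 2 for small $c_0$. The same argument applies to $g$.

(b) The contribution of $I$ is

$$\theta_I(\epsilon,\epsilon')=\int_I\{W(t+\epsilon\varphi_I)-W(t)\}(1+\epsilon'\psi_I')\,dt-\epsilon'\int_Iw\psi_I\,dt,$$

which is $O(\omega|I|^2)$. The points $t\pm\varphi_I(t)$ lie in $I$, so

$$\frac14\sum_{\epsilon,\epsilon'}\epsilon\epsilon'\theta_I=\frac12\int_I\{W(t+\varphi_I)-W(t-\varphi_I)\}\psi_I'\,dt\ge w_0\int\varphi_I\psi_I'-\frac{\kappa w_0}2\int|\varphi_I\psi_I'|.$$

The right side is at least $\kappa w_0\omega^2|I|^2/2$. Multiply by $r_I\mathbb P(I\in\mathcal A)$ and sum.

(c) By convexity of the divergence, we may condition on $\mathcal A$. Each trial then involves at most one sign. Under the first prior, the signs therefore remain independent given the data. The likelihood ratio of the second mixture to the first is

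$$\prod_{I\in\mathcal A}(1+r_IM_I),\qquad M_I=\mathbb E_0[\epsilon_I\mid\text{data},\mathcal A]\;\mathbb E_0[\epsilon_I'\mid\text{data},\mathcal A].$$

We have $\mathbb E_0[M_I\mid\mathcal A]=0$, and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. Thus $KL\le\sum_Ir_I^2\mathbb E_0[\mathbf 1\{I\in\mathcal A\}M_I^2]$.

Each factor of $M_I$ has absolute value $|\tanh(\Lambda^*/2)|$. Here $\Lambda^*$ is the full log-likelihood ratio of the true pair against the pair with that sign reversed. On $\{N_I<m_I\}$, it equals the stopped ratio $\Lambda$ of Lemma 1. Hence $\tanh^4(\Lambda^*/2)\le\chi_I^2+\Lambda^4$. Apply $x^2y^2\le(x^4+y^4)/2$ and then Lemma 1, conditionally on $\mathcal A$ and the signs.

(d) Test between the priors by comparing the estimator with the midpoint of the two prior means. By Pinsker's inequality, the error probabilities sum to at least $3/4$. By Chebyshev's inequality, $\theta$ is farther than $\Delta/4$ from its mean with probability at most $1/8$ under each prior. Under one of the priors, the estimation error is therefore at least $\Delta/4$ with probability at least $1/4$. $\square$

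We will twice use the following bound, where $|dw|$ is the total variation measure of $w$:

$$|W(x)-W(y)-w(y)(x-y)|\le|x-y|\;|dw|\big([\min(x,y),\max(x,y)]\big). \tag{9}$$

Theorem 1 needs only one scale.

*Proof of Theorem 1.* Fix an independent design and a dyadic length $\delta\in(n^{-2/5}/2,n^{-2/5}]$. Let $\mathcal A$ consist of the blocks of length $\delta$ with $\mathbb EN_I\le2n\delta/|I_0|$. It contains at least half of the blocks of that length. For these blocks, independence gives $\mathbb EN_I^2\le(\mathbb EN_I)^2+\mathbb EN_I\le C(n\delta)^2$.

Take $r_I=r$, a small constant. By Lemma 2,

$$KL\le Cr^2\delta^{-1}(n\delta)^2(\omega\delta)^4\le Cr^2\le1/8,\qquad\Delta\ge cr\omega^2\delta.$$

The prior variances are at most $C\omega^2\delta^3=o(\Delta^2)$. Lemma 2 (d) gives the lower bound.

For the upper bound, write $F_k=F(k/M)$, $G_k=G(k/M)$ and $s^2=M/n$. The sum $\sum_kW(F_k)(G_{k+1}-G_k)$ differs from $\theta$ by $O(1/M)$.

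By summation by parts, the variance of (3) given $(\widehat F_k)$ is at most $Cs^2\sum_k(\widehat F_k-\widehat F_{k-1})^2$. This has mean at most $Cs^2(M^{-1}+Ms^2)\le Cn^{-4/5}$. The conditional mean $\sum_kW(\widehat F_k)(G_{k+1}-G_k)$ has variance at most $Cs^2/M=C/n$.

Finally, (9) and $\mathbb E|\widehat F_k-F_k|^3\le Cs^3$ give

$$|\mathbb EW(\widehat F_k)-W(F_k)|\le Cs\int\min\{1,s^2/(F_k-p)^2\}\,|dw|(dp).$$

The $F_k$ are at least $1/(LM)$ apart. Multiplying by $G_{k+1}-G_k\le L/M$ and summing gives a bias of at most $C(s/M+s^2)\le Cn^{-2/5}$. $\square$

We now place the oscillations on many scales and hide their locations.

**Lemma 3.** *Under Condition 1, $R_n^{seq}\ge c(\log n)^{1-2\gamma}/n$.*

*Proof of Lemma 3.* In this proof, put $J=\log_2n$. Use the blocks of length $2^{-j}$ with $J/3\le j\le2J/5$. Mark each independently with probability $1/J$. Let $\mathcal A$ consist of the marked blocks contained in no other marked block, so that $\mathbb P(I\in\mathcal A)\ge1/(2J)$. For a small constant $r$, take

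$$r_I=\frac{r\sqrt{J/n}}{\omega|I|},$$

which tends to zero uniformly in $I$. The number of scales is of order $J$, so Lemma 2 (b) gives

$$\Delta\ge cr\omega\sqrt{J/n}.$$

The largest blocks have length $\delta\le n^{-1/3}$. The total contributions to $\theta$ from within these blocks are independent, and each is $O(\omega\delta^2)$. The prior variances are thus at most $C\omega^2\delta^3\le C\omega^2/n=o(\Delta^2)$.

It remains to bound $KL$. Fix all signs, and all marks except that of $I$. Switching this mark changes the cdfs only on $I$, and by at most $2\omega|I|$. By Lemma 1, the mean of $\chi_I^2$ with the mark is at most six times its mean without the mark. Averaging gives

$$\mathbb E_0[\mathbf 1\{I\in\mathcal A\}\chi_I^2]\le\frac6J\,\mathbb E_0\chi_I^2.$$

Since $r_I^2\le Cr^2Jm_I/n$, Lemma 2 (c) yields

$$KL\le\frac{Cr^2}n\,\mathbb E_0\sum_Im_I\chi_I^2. \tag{10}$$

We bound this sum for every realization of the design. First,

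$$m_I\chi_I^2\le\sum_{i=1}^{\min(N_I,m_I)}\frac{2i}{m_I}.$$

Charge the $i$-th term to the $i$-th trial in $I$. Now fix a trial and pass through the blocks containing it, from large to small. Its chronological rank $i$ within the block cannot increase, while $m_I$ is multiplied by at least $4$ at each step. Its nonzero charges are at most $2$, so they sum to at most $2(1+1/4+\cdots)=8/3$.

Hence $\sum_Im_I\chi_I^2\le8n/3$, and (10) is at most $1/8$ for small $r$. Lemma 2 (d) completes the proof. $\square$

The parametric part of the lower bound follows from the van Trees inequality.

**Lemma 4.** *Under Condition 1, inequality (8) holds for every $\gamma\in[0,1]$ and every pair satisfying Condition 2 with a constant smaller than $L$.*

*Proof of Lemma 4.* Choose smooth $\alpha_F,\alpha_G$ with compact support in $(0,1)$ such that $0\le\alpha_F\le\sqrt{F(1-F)}$ and $0\le\alpha_G\le\sqrt{G(1-G)}$. For $|z|\le z_0$ with $z_0$ small, the pair $(F+z\alpha_F,G-z\alpha_G)$ lies in $\mathcal U\cap\mathcal P_\gamma$.

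Each trial has conditional Fisher information at most $1+O(z_0)$ for $z$. Thus every design has information $\mathcal I_n(z)\le n(1+O(z_0))$. Since $w$ has only countably many jumps, the area $\theta(z)$ is continuously differentiable, with

$$\theta'(0)=\int w(F)\alpha_F\,dG+\int w(F)\alpha_G\,dF.$$

Take a smooth prior density $\pi$ on $[-z_0,z_0]$ that vanishes at both ends and has finite Fisher information $\mathcal I(\pi)$. By the van Trees inequality ([Gill and Levit, 1995]), the Bayes risk is at least

$$\frac{(\int\theta'\pi)^2}{\int\mathcal I_n\pi+\mathcal I(\pi)}.$$

Multiply by $n$, let $n\to\infty$, and then let $z_0\to0$. Finally, let $\alpha_F$ and $\alpha_G$ approach their upper bounds. $\square$

We turn to the upper bound, starting with the pilot. Write $\widetilde f$ and $\widetilde g$ for its densities.

**Lemma 5.** *Under Conditions 1 and 2, there is an event $\mathcal G$, determined by the pilot trials and of probability at least $1-n_0^{-2}$, on which*

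$$\|\widetilde F-F\|_\infty+\|\widetilde G-G\|_\infty\le Cn_0^{-2/7},\qquad\|\widetilde f-f\|_\infty+\|\widetilde g-g\|_\infty\le C(\log n)^{-\gamma},$$

$$|\theta-\theta(\widetilde F,\widetilde G)-\Psi-\Theta|\le Cn_0^{-4/7}.$$

*Proof of Lemma 5.* By Hoeffding's inequality, with the stated probability all pilot frequencies are within $\xi=C\sqrt{M\log n_0/n_0}$ of their means. The linear interpolant of $F$ is a candidate for $\widetilde F$, so the two differ by at most $2\xi$. Therefore

$$\|\widetilde F-F\|_\infty\le2\xi+L/M,\qquad\|\widetilde f-f\|_\infty\le4M\xi+L(\log(eM))^{-\gamma}.$$

The same holds for $G$, which proves the first two bounds.

Integration by parts shows that the remainder equals $\int\{W(F)-W(\widetilde F)-bH\}\,dG$. By (9), its absolute value is at most

$$\|H\|_\infty\int\mathbb P\big(|F(Y)-p|\le\|H\|_\infty\big)\,|dw|(dp)\le C\|H\|_\infty^2,$$

because $F(Y)$ has density at most $L^2$. $\square$

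In Lemmas 6–9 we assume Conditions 1 and 2, condition on a pilot in $\mathcal G$, and take $n_0^{1/3}\le n'\le n_0$. With the notation of Section 3, we then have $B\le j_0$ and

$$\|H\|_\infty\le C(n')^{-2/7},\qquad\|H'\|_\infty+\|K'\|_\infty\le CJ^{-\gamma},\qquad4^{-B}\asymp J^{-1-2\gamma}. \tag{11}$$

Put $a_j=\max(|u_j|,|v_j|)$, so that $a_j\le C\delta_j$. The next lemma contains a standard Littlewood–Paley estimate.

**Lemma 6.** *Identity (5) holds, and*

$$|\Theta_J-\Theta|\le C/n',\qquad\sum_j\delta_j^{-2}\int a_j^2\le CJ^{-2\gamma}.$$

*Proof of Lemma 6.* Let $S$ be translation by $\delta_j$, and put $P=S-S^{-1}$ and $Q=S-2+S^{-1}$. Then $\Theta_j=\int HD_jK$ with $D_j=P(6-Q)/(12\delta_j)$. Doubling $\delta_j$ replaces $P$ by $P(Q+2)$ and $Q$ by $Q^2+4Q$. Expanding gives

$$D_j-D_{j-1}=\frac{PQ^2(6+Q)}{24\delta_j}.$$

The operator $Q$ is symmetric, $u_j=QH$, and $v_j=PQ(6+Q)K/24$ is supported in $\mathcal T$. This proves (5).

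Next, $D_JK$ is the convolution of $K'$ with a kernel of integral one and bounded $L^1$ norm, supported in $[-2\delta_J,2\delta_J]$. Since $H$ is Lipschitz, $|\Theta_J-\Theta|\le C\delta_J$.

The differences defining $u_j$ and $v_j$ annihilate affine functions. Hence $\delta_j^{-1}u_j$ and $\delta_j^{-1}v_j$ are obtained from $H'$ and $K'$ by Fourier multipliers bounded by $C\min(|\delta_j\xi|,|\delta_j\xi|^{-1})$. The squares of these bounds have a uniformly bounded sum over $j$. Plancherel's theorem and (11) give the last claim. $\square$

For a given stage and label, let $q^\sigma(x)$ be the success probability of a replay with pattern $\sigma$ that starts from $x_s=x$. Redrawing a point uniformly within its cell is reversible with respect to the uniform law on $\Omega$. Therefore, for every bounded $\phi$ vanishing outside $[-1,2)\subset\Omega$,

$$\mathbb E[\phi(x_s);\text{ the first $s$ decisions are }\sigma]=\frac14\int\phi\,q^\sigma. \tag{12}$$

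For a route $\rho=(k,\beta,i,\sigma)$ to $(j,t)$, write

$$q_\rho=q^\sigma(t+i\delta_j),\qquad p_\rho=q_\rho\prod_{\rho'<\rho}(1-q_{\rho'}).$$

At stage $j+B$ we have $s=0$ and $q_\rho=1$. Consequently,

$$\sum_\rho p_\rho=1\quad\text{for every }(j,t). \tag{13}$$

The next lemma shows that large terms are likely to be credited to early stages.

**Lemma 7.** *If $j\le k\le j+B$ and $2^ka_j(t)\ge40$, then the routes of stage $k$ to $(j,t)$ satisfy $\sum q_\rho\ge3$.*

*Proof of Lemma 7.* Fix a label. Condition on $\zeta$ and on the slope $\widehat c$ of the $0$-cell under consideration. Let $\lambda_s(x)$ be the sum of the conditional probabilities $q^\sigma(x)$ over all patterns of length $s$, so that $\lambda_0=1$. Define

$$\tau_0=0,\quad\tau_{s+1}=\tau_s+5\eta_s,\qquad\nu_0=2,\quad\nu_{s+1}=\nu_s(1-2\pi_s-2^{-s-3}).$$

Then $\tau_s\le10\cdot2^{-k}$ and $\nu_s\ge1$. We claim that, for $x,x'$ in the same $(s-1)$-cell,

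$$|\bar Z(x)-\bar Z(x')|\ge\tau_s\quad\Longrightarrow\quad\lambda_s(x)+\lambda_s(x')\ge\nu_s. \tag{14}$$

For $s=0$, the conclusion holds for every pair of points.

Assume (14) at step $s$, and fix an $s$-cell. Let $R$ be the measurement at $z_0$, and let $D$ be the event that some $z_i$ is discordant. Given $R$, let $p(x)$ be the probability that a measurement at $x$ is not discordant. Write $\langle\cdot\rangle$ for the average over the cell. The stay and move rules give

$$\lambda_{s+1}(x)=\mathbb E\Big[\mathbf 1_D\lambda_s(x)+\mathbf 1_{D^c}(1-p(x))\big(\lambda_s(x)+\langle p\lambda_s\rangle\big)\Big]. \tag{15}$$

Call $x$ *near* if $|\bar Z(x)-R|\le2\eta_s$. A point that is not near has $p(x)\le\pi_s$.

Take $x,x'$ in the cell with $|\bar Z(x)-\bar Z(x')|\ge\tau_{s+1}$, and add their two integrands in (15). There are three cases.

- On $D$, the sum is at least $\nu_s$.
- On $D^c$, if neither point is near, the sum is at least $(1-\pi_s)\nu_s$.
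- On $D^c$, suppose that one of them, say $x'$, is near. Then $x$ is not near, and every near point $y$ satisfies $|\bar Z(x)-\bar Z(y)|\ge\tau_s$. By (14),
$$\lambda_s(x)+\langle p\lambda_s\rangle\ge\big\langle p\,(\lambda_s(x)+\lambda_s)\big\rangle\ge\nu_s(\langle p\rangle-\pi_s).$$

In every case, the sum is at least $\nu_s\{1-2\pi_s-\mathbf 1_{D^c}(1-\langle p\rangle)\}$. With $m=2^{s+3}$,

$$\mathbb E[\mathbf 1_{D^c}(1-\langle p\rangle)]=\mathbb E[\langle p\rangle^m(1-\langle p\rangle)]\le1/m.$$

This proves (14) at step $s+1$.

Now take $s=\lfloor\ell/4\rfloor$. The lemma is immediate if $s=0$. Otherwise $d_{s-1}\ge16\delta_j$, so the seven points $t+i\delta_j$ lie in one $(s-1)$-cell with probability at least $1/2$ over $\zeta$.

Choose $Z=H$ if $a_j(t)=|u_j(t)|$, and $Z=K$ otherwise. The corresponding difference annihilates affine functions, and its coefficients have absolute sum at most $4$. Whatever the value of $\widehat c$, two of the seven values of $\bar Z$ therefore differ by at least $10\cdot2^{-k}$. By (14), each of the six labels of $Z$ contributes at least $1/2$ to $\sum q_\rho$. $\square$

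Most searches stop early, which keeps the total cost of order $n'$.

**Lemma 8.** *The expected number of trials used by $\widehat\Theta(n')$ is at most $Cn'$.*

*Proof of Lemma 8.* The estimate $\widehat\Theta_{j_0}$ costs $O(n')$. In a probe of stage $k$, charge to $x_s$ the cost of step $s$ and of the at most $28$ pairs found from $x_s$. Charge the slope to $x_0$.

Step $s$ costs at most $C(s+1)8^s4^k$, and a record costs at most $C16^s4^k$. For a pair found from $x_s$, the routes of stage $k-d$ have $s'\le s+1+d/4$ steps. There are $84\cdot2^{s'}$ such routes, and each replay costs at most $C(s'+1)8^{s'}4^{k-d}$. Summing over $d\ge0$, the total charge to $x_s$ is at most

$$C(s+1)16^s4^k. \tag{16}$$

Let $o_s(x)$ be the oscillation of $\bar Z$ on the $s$-cell of $x$, where we regard a slope as drawn in advance for each $0$-cell. The search stops at step $s$ if $o_s(x_s)\le\eta_s/2$ and all measurement errors of that step are at most $\eta_s/4$. Given $\zeta$ and the slopes, $x_s$ has subprobability density $\lambda_s/4\le2^s/4$. Hence

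$$\mathbb P(x_{s+1}\text{ is defined})\le C2^{-5s}+2^s\eta_s^{-2}\,\mathbb E\int_\Omega o_s^2. \tag{17}$$

For $i\ge0$, let $e_i$ be the sum of the squared Haar coefficients of $Z'$ on the intervals $\zeta+2^{-i}[l,l+1)$, averaged over $\zeta$. By Bessel's inequality and (11), $\sum_ie_i\le CJ4^{-B}$. Put $i_s=k-B+4s$.

On an $s$-cell, $o_s$ is at most $d_s|\bar c-\widehat c|$ plus twice the largest distance from $Z$ to its chord, where $\bar c$ is the slope of that chord. The variance of $\widehat c$ is at most $C4^{-k}d_0^{-2}=C4^{-B}$. Orthogonality of the Haar functions gives

$$\mathbb E\int_\Omega(\bar c-\widehat c)^2\le C4^{-B}+\sum_{i=k-B}^{i_s-1}e_i.$$

Integrating the Haar expansion bounds the distance to the chord by $\sum_{l\ge0}(2^{-l}d_sE_l)^{1/2}$, where $E_l$ is the sum of squared coefficients of level $i_s+l$ inside the cell. By the Cauchy–Schwarz inequality, its square is at most $Cd_s\sum_l2^{-l/2}E_l$. Thus

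$$d_s^{-2}\,\mathbb E\int_\Omega o_s^2\le C\Big(4^{-B}+\sum_{i=k-B}^{i_s-1}e_i+\sum_{l\ge0}2^{-l/2}e_{i_s+l}\Big).$$

The sum of the right side over all stages is at most $C(s+1)J4^{-B}$. Since $d_s^2/\eta_s^2=4^B2^{-6s}$, inequality (17) yields

$$\sum_k\mathbb P(x_{s+1}\text{ is defined at stage }k)\le C(s+1)2^{-5s}J.$$

Combine this with (16) and the Poisson means $4^{-k}n'/J$. The expected cost is at most $Cn'\sum_{s\ge0}(s+1)^22^{-s}$. $\square$

We can now bound the error in the bilinear term.

**Lemma 9.** *We have $\mathbb E(\widehat\Theta(n')-\Theta)^2\le CJ^{1-2\gamma}/n'$.*

*Proof of Lemma 9.* By (12) and independence of the replays, a probe records $(j,t)$ through the route $\rho$ with density $p_\rho/4$ in $t$. Equations (5) and (13) then give $\mathbb E\widehat\Theta(n')=\Theta_J$. Lemma 6 bounds the bias.

By (11), each product in $\widehat\Theta_{j_0}$ has second moment at most

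$$C\big(\|H\|_\infty^2+(n')^{-1/2}\big)\big(J^{-2\gamma}+4^{j_0}(n')^{-1/2}\big)\le C(n')^{-1/2}J^{-2\gamma}.$$

Hence $\mathrm{Var}\,\widehat\Theta_{j_0}\le CJ^{-2\gamma}/n'$. The compound Poisson sum in (6) has variance

$$\frac{16J}{n'}\sum_{k,\beta}4^k\,\mathbb EU^2. \tag{18}$$

Condition on the search and the replays of a probe. Its records are then independent, and there are at most seven for each $j$. For a record at $(j,t)$, write $a=a_j(t)$ and $\alpha=2^ka$. Its variance, multiplied by $4^k$, is at most

$$C4^k\delta_j^{-2}\big(a^24^{-k}2^{-\ell}+16^{-k}4^{-\ell}\big)\le C\big(\delta_j^{-2}a^2+4^{-B}\big).$$

Its absolute mean, multiplied by $2^k$, is at most $\alpha^22^{j-k}$. For two records with $j\le j'$,

$$\alpha^22^{j-k}\cdot\alpha'^22^{j'-k}=2^{-(j'-j)/3}\big(\alpha^64^{j-k}\big)^{1/3}\big(\alpha'^34^{j'-k}\big)^{2/3}.$$

Use $x^{1/3}y^{2/3}\le x+y$ and sum the geometric series. Since $\alpha^24^{j-k}=\delta_j^{-2}a^2$, we obtain

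$$4^k\,\mathbb EU^2\le C\,\mathbb E\sum_{\text{records}}\big\{\delta_j^{-2}a^2(1+\alpha^4)+4^{-B}\big\}.$$

Writing $k(\rho)$ for the stage of $\rho$, expression (18) is therefore at most

$$\frac{CJ}{n'}\sum_j\int_{\mathcal T}\sum_\rho p_\rho\Big\{\delta_j^{-2}a_j^2\big(1+(2^{k(\rho)}a_j)^4\big)+4^{-B}\Big\}\,dt. \tag{19}$$

Fix $(j,t)$ with $a_j(t)>0$, and let $k^*$ be the first integer $k\ge j$ with $2^ka_j(t)\ge40$. Since $a_j\le C\delta_j$, we have $2^{k^*}a_j(t)\le C$. By Lemma 7, the $p_\rho$ of a stage $k\ge k^*$ sum to at most $e^{-3(k-k^*)}$. As $16e^{-3}<1$,

$$\sum_\rho p_\rho\big(2^{k(\rho)}a_j(t)\big)^4\le C.$$

By (11), (13) and Lemma 6, expression (19) is at most $(CJ/n')(J^{-2\gamma}+J4^{-B})\le CJ^{1-2\gamma}/n'$. $\square$

The last two proofs assemble these bounds.

*Proof of Theorem 2.* Lemma 3 gives the logarithmic lower bound. Lemma 4, applied to two uniform distributions, gives the lower bound $c/n$.

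For the upper bound, truncation ensures that the complement of $\mathcal G$ contributes $O(n_0^{-2})$. Condition on a pilot in $\mathcal G$. By Lemma 8 and Markov's inequality, we can choose $c_*$ so that each attempt is abandoned with probability at most $1/8$. The attempts are independent, so Lemma 9 gives

$$\mathbb E(\widehat\Theta-\Theta)^2\le C\sum_{i\ge1}8^{-(i-1)}\frac{2^i(\log n)^{1-2\gamma}}{n_0}+Cn_0^{-3/2}\le C\frac{(\log n)^{1-2\gamma}}{n_0}. \tag{20}$$

The variables (4) have mean $\Psi$ and second moment

$$\widehat V^{1/2}\Bigg(\int b\,\frac{F(1-F)+(F-\widetilde F)^2}{\sqrt{\widetilde F(1-\widetilde F)}}\,d\widetilde G+\int b\,\frac{G(1-G)+(G-\widetilde G)^2}{\sqrt{\widetilde G(1-\widetilde G)}}\,d\widetilde F\Bigg). \tag{21}$$

Both denominators are at least $\sqrt{t(1-t)}/L$, so (21) is bounded. Thus $\mathbb E(\widehat\Psi-\Psi)^2\le C/n$. Together with (20), Lemma 5 and the definition of $n_0$, this proves the upper bound. $\square$

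*Proof of Theorem 3.* For $\gamma>1/2$, we have $n_0=o(n)$, and (20) is $O((\log n)^{1/2-\gamma}/n)=o(1/n)$. The remainder in Lemma 5 is $o(n^{-1/2})$. Moreover, $0<\theta<W(1)$, so the truncation in (7) is inactive with probability tending to one. Hence

$$\sqrt n(\widehat\theta-\theta)=\sqrt n(\widehat\Psi-\Psi)+o_{\mathbb P}(1).$$

Along any sequence of pilots in $\mathcal G$, the cdfs and densities converge uniformly, and $b\to w(F)$ almost everywhere. By dominated convergence, $\Psi\to0$, $\widehat V\to V>0$, and (21) tends to $V$.

For an $X$-trial at $t$,

$$\mathbb E|A-\widetilde F(t)|^3\le F(t)(1-\widetilde F(t))+\widetilde F(t)(1-F(t))\le Ct(1-t),$$

and the analogous bound holds for a $Y$-trial. The variables (4) therefore have bounded third absolute moments. Lyapunov's theorem, applied conditionally on the pilot, and Slutsky's theorem give the CLT. Inequality (8) is Lemma 4. $\square$
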